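# The Complexity of Rank-1 NMF for Missing Data with β-Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-1 non-negative matrix factorization (NMF) has a closed formula under the KL divergence when the missing entries form a grid. Under least squares with arbitrary missing entries, it is NP-hard. We ask how much of this contrast comes from the cost and how much from the pattern. We classify the complexity of the problem for every β-divergence with rational $0\le\beta\le2$ and every class of patterns closed under permutations, submatrices, and the addition of complete rows and columns. The problem is convex in logarithmic coordinates for $\beta\le1$. For $1<\beta<2$, it is solvable in polynomial time if the masks have bounded *triangular rank*, and is NP-hard otherwise. At $\beta=2$, the boundary moves to ordinary rank. In particular, a missing diagonal is tractable for $0\le\beta<2$ and NP-hard for least squares.

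## 1 INTRODUCTION

Fitting a product $w_ih_j$ to the observed cells of a non-negative table is the simplest case of NMF for missing data. A standard measure of fit is the β-divergence, which gives the Itakura–Saito divergence at $\beta=0$, the KL divergence at $\beta=1$, and least squares at $\beta=2$ (Févotte and Idier, 2011). For a complete table, the rank-1 problem is easy throughout this range, by convex optimization or by a power method (Boyd, 1974).

Missing entries change the situation. Gillis and Glineur (2011) proved NP-hardness for least squares, using a missing pattern that encodes a graph. Ghalamkari and Sugiyama (2022) pointed out that other costs had received little attention. They gave a closed formula for the KL divergence when the missing entries are *grid-like*, meaning that they fill one submatrix. Their method A1GM handles other patterns by discarding observations until a grid appears. Coons and Sullivant (2021) characterized all patterns for which the KL solution is a rational function of the data.

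The hardness result and the closed formula differ in both the cost and the pattern. This raises our question: **which missing patterns remain tractable as the cost moves from the KL divergence to least squares?**

Earlier work on structured patterns under least squares concerns approximation. Razenshteyn et al. (2016) gave approximation schemes for weight matrices of small rank, with running time exponential in $1/\varepsilon$. Musco et al. (2021) treated diagonal and monotone patterns by allowing a larger output rank. They also asked whether a natural measure of the mask characterizes the difficulty of masked low-rank approximation. We find such a measure for high-accuracy rank-1 factorization, and it depends on the cost.

| Missing pattern | $0\le\beta\le1$ | $1<\beta<2$ | $\beta=2$ |
|---|---|---|---|
| Grid-like | polynomial | polynomial | polynomial |
| At most one per row and column | polynomial | polynomial | NP-hard |
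| Monotone (staircase) | polynomial | NP-hard | NP-hard |

Our contributions are as follows:

- For $1<\beta<2$, we give a polynomial-time global optimization algorithm for all masks of bounded triangular rank.
- For the same range, we prove NP-hardness on every pattern class of unbounded triangular rank. This includes monotone patterns, for which KL has a closed formula.
- For least squares, we prove NP-hardness on every pattern class of unbounded rank.

The other tractable cases, namely $\beta\le1$ and bounded rank at $\beta=2$, follow directly from known optimization results. We include them to complete the classification.

### 1.1 Notations and problem setup

A *mask* $\mathbf\Phi\in\{0,1\}^{I\times J}$ has $\mathbf\Phi_{ij}=1$ when $\mathbf X_{ij}$ is observed. We write $\mathbf I_n$ for the identity matrix and $\mathbf 1$ for an all-one matrix. The $n\times n$ mask $\mathbf\Delta_n$ observes $(i,j)$ exactly when $i\le j$.

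The β-divergence is
$$
d_\beta(x,y)=\frac{x^\beta}{\beta(\beta-1)}+\frac{y^\beta}{\beta}-\frac{xy^{\beta-1}}{\beta-1},
$$
extended by continuity to $\beta=0,1$. Throughout, $\beta\in[0,2]$ is a fixed rational number.

**Rank-1 missing NMF.** The input consists of a mask, positive rational observed entries, and a rational $\varepsilon>0$. The task is to find positive rational vectors $\boldsymbol w,\boldsymbol h$ for which
$$
\sum_{i,j}\mathbf\Phi_{ij}\,d_\beta(\mathbf X_{ij},w_ih_j)\tag{1}
$$
is within $\varepsilon$ of its minimum. We write "poly" for a polynomial in the binary length of the input, which includes $\log(1/\varepsilon)$. NP-hardness is under polynomial-time Turing reductions.

**Definition 1 (pattern class).** A *pattern class* is a nonempty family of masks closed under permuting rows and columns, taking submatrices, and appending an all-one row or column.

Each row of the table above describes a pattern class. A mask is *monotone* if the sets of observed columns of its rows are nested.

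**Definition 2 (triangular rank; Newman and Rabinovich, 2013).** The *triangular rank* $\operatorname{trk}\mathbf\Phi$ is the largest $t$ for which there are rows $i_1,\dots,i_t$ and columns $j_1,\dots,j_t$ with
$$
\mathbf\Phi_{i_aj_a}=1\ \text{ for all }a,\qquad \mathbf\Phi_{i_aj_b}=0\ \text{ for }a<b.
$$

Triangular rank is invariant under transposition and is at most the rank. Grid-like masks have rank at most $2$. For $n\ge2$, the mask $\mathbf 1-\mathbf I_n$ has rank $n$ and triangular rank $2$. More generally, if no $s\times s$ submatrix is entirely missing, then $\operatorname{trk}\mathbf\Phi\le2s-1$.

## 2 THE CLASSIFICATION AND THE ALGORITHM

We state the classification in Section 2.1 and develop its algorithmic part in Section 2.2. Complete proofs are in the Appendix.

### 2.1 The classification

**Theorem 1 (complexity of rank-1 missing NMF).** *Let $\mathcal C$ be a pattern class. Rank-1 missing NMF with masks in $\mathcal C$ is solvable in polynomial time in each of the following cases:*

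1. *$0\le\beta\le1$;*
2. *$1<\beta<2$ and the triangular rank is bounded on $\mathcal C$;*
3. *$\beta=2$ and the rank is bounded on $\mathcal C$.*

*In every other case with $\beta\in[0,2]$, it is NP-hard.*

All three algorithms use the following bound.

**Proposition 1 (bounded minimizer).** *Let $U$ be the largest value of $|\log\mathbf X_{ij}|$ on an observed entry. The cost (1) has a minimizer with all $|\log w_i|$ and $|\log h_j|$ at most $(I+J)U$.*

### 2.2 Global optimization for bounded triangular rank

Let $1<\beta<2$ and $\operatorname{trk}\mathbf\Phi\le t$. We construct polynomially many analytic families of factorizations, each of constant dimension, such that one of them contains a global minimizer.

#### 2.2.1 The fixed-point equation

Delete empty rows and columns. Regard the others as the vertices of a bipartite graph whose edges are the observed entries, and let $N(v)$ be the neighborhood of $v$. Put $\boldsymbol z=(\log\boldsymbol w,\log\boldsymbol h)$ and
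$$
A_v(\boldsymbol z)=\log\sum_{u\in N(v)}\mathbf X_{vu}e^{(\beta-1)z_u},\qquad
B_v(\boldsymbol z)=\log\sum_{u\in N(v)}e^{\beta z_u},
$$
where $\mathbf X_{vu}$ is the datum on the edge $vu$. Since $\partial_yd_\beta=y^{\beta-2}(y-x)$, the stationary points of (1) satisfy
$$
\boldsymbol z=A(\boldsymbol z)-B(\boldsymbol z).\tag{2}
$$
This is the logarithmic form of the usual multiplicative update. The map $A$ is a contraction in the maximum norm, with constant $\beta-1<1$. It remains to control $B$.

#### 2.2.2 Sampling the denominators

For weights $q$, write $q(W)=\sum_{u\in W}q_u$. Part (a) below is a theorem of Newman and Rabinovich (2013). We need a sample that also satisfies (b).

**Proposition 2 (constant-size sample).** *For every $t$ and $\eta\in(0,1)$ there is a number $s$ with the following property. If $\operatorname{trk}\mathbf\Phi\le t$ and $q$ is a positive weighting of the columns, then there is a weighting $\tilde q$, supported on a set $S$ of at most $s$ columns, such that for all rows $i,i'$:*

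*(a) $|\tilde q(N(i))-q(N(i))|\le\eta\,q(N(i))$;*

*(b) if $N(i)\cap S=N(i')\cap S$, then $q(N(i)\triangle N(i'))\le\eta\max\{q(N(i)),q(N(i'))\}$.*

*The nonzero weights lie between $\min_jq_j/s$ and $\sum_jq_j$.*

Fix a minimizer $\boldsymbol z^*$ as in Proposition 1, and a small constant $\eta$. A *guess* is a set $S$ of at most $s$ rows and $s$ columns that meets every $N(v)$, together with weights $\tilde q$ on $S$. The weights are integer powers of $1+\eta$ with exponents of absolute value at most poly. There are polynomially many guesses.

A guess defines the numbers $b_v=\log\tilde q(N(v))$. It also groups the vertices according to $N(v)\cap S$, into $d\le2^{s+1}$ groups. Let $\pi(v)$ be a fixed representative of the group of $v$.

Apply Proposition 2 to $\mathbf\Phi$ and $\mathbf\Phi^{\mathrm T}$ with $q_u=e^{\beta z_u^*}$, and round the weights. We call the resulting guess *good*. It satisfies (b) for rows and for columns, and
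$$
|b_v-B_v(\boldsymbol z^*)|\le3\eta\quad\text{for all }v.\tag{3}
$$

#### 2.2.3 An analytic family through the minimizer

Introduce one parameter for each representative, and define
$$
T_{\boldsymbol\xi}(\boldsymbol z)_v=A_v(\boldsymbol z)-\bigl(B_v(\boldsymbol z)-B_{\pi(v)}(\boldsymbol z)\bigr)-b_{\pi(v)}-\xi_{\pi(v)}.\tag{4}
$$
By (b), the difference in parentheses has a small derivative near $\boldsymbol z^*$. Hence $T_{\boldsymbol\xi}$ is still a contraction there.

**Proposition 3 (analytic family).** *There is a rational $\eta>0$, depending only on $\beta$, for which a good guess has the following property. The map $T_{\boldsymbol\xi}$ has a fixed point $\boldsymbol z(\boldsymbol\xi)$ that is holomorphic on $\{\boldsymbol\xi\in\mathbb C^d:\|\boldsymbol\xi\|_\infty<9\eta\}$ and satisfies $\|\boldsymbol z(\boldsymbol\xi)-\boldsymbol z^*\|_\infty\le1$. On the cube $K=[-3\eta,3\eta]^d$, this fixed point is real, takes the value $\boldsymbol z^*$, and can be computed from the guess to polynomially many bits in polynomial time.*

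Every real $\boldsymbol z(\boldsymbol\xi)$ is a feasible factorization, so it suffices to minimize its cost $g(\boldsymbol\xi)$ over $K$.

> **Algorithm 1.** For each guess:
> 1. Iterate $\boldsymbol z\mapsto A(\boldsymbol z)-\boldsymbol b$ to obtain a starting point.
> 2. From that point, iterate (4) to evaluate $g$ on a Chebyshev grid in $K$.
> 3. Minimize the interpolating polynomial over $K$, and record the corresponding factorization.
>
> Abandon any guess that exceeds the time bound for a good guess. Return the recorded factorization of least cost.

**Relation to A1GM.** For a grid-like mask there are at most four distinct functions $B_v$. Grouping equal neighborhoods then makes the difference in (4) vanish. Bounded triangular rank gives an approximate version of this structure, and (4) corrects for the discrepancy exactly. No observation is discarded, even when every row and column has a missing entry.

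## 3 HARD MISSING PATTERNS

By Ramsey-type theorems, it suffices to study the pattern classes generated by the masks $\mathbf I_n$, $\mathbf\Delta_n$, and $\mathbf 1-\mathbf I_n$.

For $\beta>1$, put $\theta=1-1/\beta$, $p_i=w_i^\beta$, and $q_j=h_j^\beta$. Minimizing (1) is equivalent to maximizing the *gain*
$$
F(\boldsymbol p,\boldsymbol q)=\sum_{i,j}\mathbf\Phi_{ij}\bigl[\beta\mathbf X_{ij}(p_iq_j)^\theta-(\beta-1)p_iq_j\bigr].\tag{5}
$$
Indeed, $\beta(\beta-1)$ times the cost equals $\sum\mathbf\Phi_{ij}\mathbf X_{ij}^\beta-F$. Let $V(\mathbf X)=\sup F$. Note that $\theta<1/2$ exactly when $\beta<2$.

### 3.1 Arrowhead patterns

An *arrowhead* mask is an identity matrix with complete rows and columns appended.

**Proposition 4.** *For $1<\beta<2$, rank-1 missing NMF is NP-hard on arrowhead masks.*

We force binary choices with a large diagonal entry, a device of Gillis and Glineur (2011). The gain of each side is then a strictly concave function of its total weight, which encodes PARTITION.

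### 3.2 Monotone patterns

For monotone masks we obtain binary choices by breaking a symmetry. On $\mathbf\Delta_n$, let $\bar i=n+1-i$, and call $\mathbf X$ *mirror-symmetric* if $\mathbf X_{ij}=\mathbf X_{\bar j\bar i}$. Describe a factorization by
$$
P=\sum_ip_i,\quad Q=\sum_jq_j,\quad m=PQ,\quad u_i=p_i/P,\quad v_i=q_{\bar i}/Q.
$$
The gain depends only on $(m,\boldsymbol u,\boldsymbol v)$. A *flip* exchanges $\boldsymbol u$ and $\boldsymbol v$ and keeps $P$ and $Q$. It preserves the gain for mirror-symmetric data.

**Proposition 5 (a switch).** *For $1<\beta<2$, there are an integer $n$ and positive rational mirror-symmetric data on $\mathbf\Delta_n$ whose gain has exactly two maximizers,*
$$
(m_*,\boldsymbol u^+,\boldsymbol u^-)\quad\text{and}\quad(m_*,\boldsymbol u^-,\boldsymbol u^+),\qquad \boldsymbol u^+\ne\boldsymbol u^-.
$$
*For some $\gamma>0$ and all small $\delta$, every point with $F\ge V-\delta$ is within $O(\delta^\gamma)$ of one of them.*

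When switches are placed along a larger staircase, they interact only through their totals $P$ and $Q$. They can therefore be flipped independently without changing the gain. Very small additional data break these ties according to an instance of MAX-CUT.

**Proposition 6.** *For $1<\beta<2$, rank-1 missing NMF is NP-hard on the masks $\mathbf\Delta_N$.*

### 3.3 Least squares

At $\beta=2$, a complete matrix with a repeated top singular value has a continuum of best rank-1 approximations. Missing entries can impose a hard problem on this continuum.

**Proposition 7.** *For $\beta=2$, rank-1 missing NMF is NP-hard on each of the three pattern classes generated by $\{\mathbf 1-\mathbf I_n\}_n$, by $\{\mathbf\Delta_n\}_n$, and by $\{\mathbf I_n\}_n$.*

## 4 CONCLUSION

Either of the two assumptions behind A1GM, the KL divergence or the grid, suffices on its own for polynomial-time solvability when $0\le\beta\le2$. Strictly between KL and least squares, the tractable pattern classes are exactly those of bounded triangular rank, unless P = NP. At least squares they shrink to those of bounded rank.

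The results have two main limitations. First, Algorithm 1 is not a practical method: its exponent grows with the triangular rank and as $\beta$ approaches $2$. Second, the reductions for $1<\beta<2$ require exponentially fine relative accuracy, so they do not exclude approximation schemes. We have not treated $\beta\notin[0,2]$ or higher target rank. For least squares, rank 2 is already NP-hard without missing entries (Vandaele, 2026).

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Place row $i$ at $\log w_i$ and column $j$ at $-\log h_j$ on the real line. If two consecutive points are more than $U$ apart, translate all points on one side until the gap equals $U$.

An observed entry that crosses the gap has $|\log w_ih_j|\ge U$ throughout this motion. Its fitted value therefore moves toward $\mathbf X_{ij}$ without passing it, and its divergence strictly decreases. The other entries do not change.

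Once all gaps are at most $U$, translate one point to the origin. This does not affect the products $w_ih_j$. Thus the infimum can be taken over the stated compact box, where it is attained. ∎

### A.2 Proof of Proposition 2

Scan the rows in increasing order of $q(N(i))$. Whenever a row observes columns not seen before, let those columns form a new *layer*. The rows that create layers, together with one column from each layer, satisfy Definition 2. Hence there are at most $t$ layers.

If $N(i)$ meets a layer $\Lambda$, then $i$ does not precede the row that created $\Lambda$. Therefore
$$
q(\Lambda)\le q(N(i)).\tag{6}
$$

A shattered set of columns gives an identity submatrix of the same size, so the sets $N(i)$ have VC dimension at most $t$. The family $\mathcal F$ of all sets $N(i)$ and $N(i)\triangle N(i')$ then has VC dimension bounded in terms of $t$. By Vapnik and Chervonenkis (1971), every probability measure is approximated on $\mathcal F$, to additive error $\eta/t$, by the uniform measure on a multiset of some size $s'=s'(t,\eta)$ drawn from its support.

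Apply this to the normalized restriction of $q$ to each layer $\Lambda$. Give each sampled point weight $q(\Lambda)/s'$, and put $s=ts'$. For every $W\in\mathcal F$,
$$
|\tilde q(W)-q(W)|\le\frac\eta t\sum_{\Lambda:\,\Lambda\cap W\ne\emptyset}q(\Lambda).
$$
Taking $W=N(i)$ and using (6) gives (a). Taking $W=N(i)\triangle N(i')$ gives (b), because $\tilde q(W)=0$ in that case. ∎

### A.3 Proof of Proposition 3

Put $\kappa=2-\beta$. For $r\le1/8$, let $\mathcal D$ be the closed complex polydisc of radius $r$ around $\boldsymbol z^*$.

**Contraction.** Write $\boldsymbol\zeta=\boldsymbol z-\boldsymbol z^*$. Up to an additive constant, each $A_v$ and $B_v$ has the form
$$
\log\sum_ua_ue^{c\zeta_u},
$$
where $\boldsymbol a$ is a probability vector and $c$ is $\beta-1$ or $\beta$, respectively. On $\mathcal D$ the sum is within $1/3$ of $1$, so the logarithm is holomorphic. Its gradient is within $O(r)$ of $c\boldsymbol a$ in the $\ell^1$ norm, with an absolute implied constant.

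For $B_v$, the vector $\boldsymbol a$ is the normalized restriction of $q$ to $N(v)$. By (b), the vectors for $v$ and $\pi(v)$ are at $\ell^1$ distance at most $2\eta$. Consequently, in the maximum norm, $T_{\boldsymbol\xi}$ has Lipschitz constant at most
$$
\beta-1+C(r+\eta)
$$
on $\mathcal D$, for an absolute constant $C$. Choose a rational $r\le\min\{1/8,\kappa/(4C)\}$ and put $\eta=\kappa r/24$. The Lipschitz constant is then at most $1-\kappa/2$.

**The fixed point.** For each representative $v$, put $\xi_v^*=B_v(\boldsymbol z^*)-b_v$. Then $\boldsymbol\xi^*\in K$ by (3), and $T_{\boldsymbol\xi^*}(\boldsymbol z^*)=\boldsymbol z^*$ by (2). For $\|\boldsymbol\xi\|_\infty\le9\eta$ and $\boldsymbol z\in\mathcal D$,
$$
\|T_{\boldsymbol\xi}(\boldsymbol z)-\boldsymbol z^*\|_\infty\le(1-\kappa/2)r+12\eta=r.
$$
Thus $T_{\boldsymbol\xi}$ has a unique fixed point in $\mathcal D$. The iterates from a real starting point converge geometrically and uniformly in $\boldsymbol\xi$. The limit is therefore holomorphic, and it is real for real $\boldsymbol\xi$. Uniqueness gives $\boldsymbol z(\boldsymbol\xi^*)=\boldsymbol z^*$.

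**Computation.** The map $\boldsymbol z\mapsto A(\boldsymbol z)-\boldsymbol b$ is a $(1-\kappa)$-contraction on the whole real space. By (2) and (3), its fixed point is within $3\eta/\kappa=r/8$ of $\boldsymbol z^*$. Polynomially many iterations from the origin therefore give a point of $\mathcal D$, from which we iterate $T_{\boldsymbol\xi}$.

For $\boldsymbol\xi\in K$, the image of $\mathcal D$ has radius at most $(1-\kappa/4)r$, so small rounding errors keep the iterates in $\mathcal D$. By contraction, their accumulated effect is at most $2/\kappa$ times the error of one step. ∎

### A.4 Facts about the gain

Call $\sum\mathbf\Phi_{ij}p_iq_j$ the *mass* of a factorization. We use three facts.

**(F1)** The maximum of $\beta xy^\theta-(\beta-1)y$ over $y\ge0$ is $x^\beta$, attained at $y=x^\beta$.

**(F2)** If $F\ge-1$, the mass is $O(1+\sum\mathbf\Phi_{ij}\mathbf X_{ij}^\beta)$. Indeed, Hölder's inequality bounds $\sum\mathbf\Phi_{ij}\mathbf X_{ij}(p_iq_j)^\theta$ by $(\sum\mathbf\Phi_{ij}\mathbf X_{ij}^\beta)^{1/\beta}\,\mathrm{mass}^\theta$.

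**(F3)** Let $\beta<2$. A fully observed diagonal matrix with diagonal entries $a_l^{1-2\theta}$ has maximum gain $(\sum a_l)^{2-\beta}$. This follows from (F1) and Hölder's inequality
$$
\sum_la_l^{1-2\theta}p_l^\theta q_l^\theta\le\Bigl(\sum a_l\Bigr)^{1-2\theta}\Bigl(\sum p_l\sum q_l\Bigr)^\theta,
$$
which is an equality when $\boldsymbol p$ and $\boldsymbol q$ are proportional to $\boldsymbol a$.

By (F2), changing the data by at most $\delta\le1$ changes the gain by at most $2^{\mathrm{poly}}\delta$ wherever either gain is at least $-1$. Our reductions may therefore use zero data and efficiently approximable real data. These are replaced by sufficiently close positive rationals at the end. By continuity, zero factor entries may also be used to bound $V$ from below.

### A.5 Proof of Proposition 4

Let the positive integers $a_1,\dots,a_k$, with sum $a$, be an instance of PARTITION. Index rows and columns by $0,1,\dots,k,1',\dots,k'$. Primed rows and columns are complete. Among unprimed indices, only the diagonal is observed. For a large $H$, set
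$$
\mathbf X_{00}=H^{1/\beta},\qquad \mathbf X_{ll'}=\mathbf X_{l'l}=a_l^{1-2\theta}\quad(1\le l\le k),
$$
and set all other data to zero. Define
$$
G=\max_{S\subseteq\{1,\dots,k\}}\bigl[a(S)^{2-\beta}+a(S^c)^{2-\beta}\bigr].
$$
We claim that
$$
H+G\le V\le H+G+a^{O(1)}H^{-\theta/2}.\tag{7}
$$

**Lower bound.** Fix $S$ and put $p_0=q_0=\sqrt H$. On the submatrices $S\times S'$ and $(S^c)'\times S^c$, use the optimal factors from (F3). Set all other factor entries to zero, so that $p_lq_l=0$ for $l\ge1$. Rescale the two submatrix factorizations so that the primed entries tend to zero. All remaining observed products tend to zero, which gives the bound.

**Upper bound.** Take a point with $F\ge H$, and let $F'$ be its gain outside the entry $(0,0)$. By (F1), $0\le F'\le2a$. By (F2), the mass outside $(0,0)$ is $O(a)$. For $H\ge4a$, the entry $(0,0)$ has gain at least $H/2$, so $p_0q_0=\Omega(H)$. Now
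$$
(p_lq_{l'})(p_{l'}q_l)(p_0q_0)=(p_lq_l)(p_0q_{l'})(p_{l'}q_0)=O(a^3).
$$
For each $l$, one of the first two factors is therefore $O(a^{3/2}H^{-1/2})$. Let $S$ consist of the indices for which $p_{l'}q_l$ is the smaller one. The entries outside $(0,0)$, $S\times S'$, and $(S^c)'\times S^c$ gain at most $a^{O(1)}H^{-\theta/2}$ in total. Applying (F3) to the two submatrices proves (7).

If an equal partition exists, then $G=2(a/2)^{2-\beta}$. Otherwise $G$ is smaller by $\Omega(a^{-\beta})$, since the second derivative of $x^{2-\beta}$ on $(0,a]$ is at most $-(2-\beta)(\beta-1)a^{-\beta}$. Taking $H$ and $1/\varepsilon$ to be sufficiently large polynomials in $a$ distinguishes the two cases. ∎

### A.6 Proof of Proposition 5

**Step 1: breaking the symmetry.** Since $2^{2-\beta}<2$, we can fix $a>1$ with $2^{2-\beta}a<1+a$. For a large integer $r$, let $n=2r+3$ and $c=r+2$. Call $\{2,\dots,c-1\}$ the left chain and $\{c+1,\dots,n-1\}$ the right chain. Set
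$$
\mathbf X_{1c}=\mathbf X_{cn}=a^{1/\beta},\qquad \mathbf X_{ll}=r^{-1/\beta}\ \text{ on both chains},
$$
and set all other data to zero. These data are mirror-symmetric.

Take $p_1=1$ and $q_c=a$. On the right chain, take $p_l=R^l$ and $q_l=R^{-l}/r$. Set the other factor entries to zero. Letting $R\to\infty$ shows that $V\ge1+a$.

Now consider a point with $\boldsymbol u=\boldsymbol v$ and $F\ge0$. By (F2), its mass is at most a constant $M$ independent of $r$. Let $y=p_1q_c=p_cq_n$. If $y\le1/r$, then (F1) gives $F\le2+o(1)$ as $r\to\infty$.

Suppose that $y>1/r$. For $l,l'$ in the left chain,
$$
p_lq_{l'}=\frac{(p_lq_c)(p_1q_{l'})}{y}\le M^2r.
$$
Write $\mu_l=p_lq_l$ and $g_l=\sqrt{p_l/q_l}$, so that $p_lq_{l'}=\sqrt{\mu_l\mu_{l'}}\,g_l/g_{l'}$. Among indices with $\mu_l\ge r^{-2}$, all ratios $g_l/g_{l'}$ are at most $M^2r^3$. These indices split into $O(\log r)$ groups in which the ratios are at most $2$. In each group,
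$$
M\ge\sum_{l\le l'}p_lq_{l'}\ge\frac14\Bigl(\sum_l\sqrt{\mu_l}\Bigr)^2.
$$
The remaining indices contribute at most $1$ to $\sum\sqrt{\mu_l}$. Hence this sum is $O(\log r)$ over the whole left chain, and the diagonal entries of that chain gain at most
$$
\beta r^{-1/\beta}\sum_l\mu_l^\theta\le\beta r^{-\theta}\Bigl(\sum_l\sqrt{\mu_l}\Bigr)^{2\theta}=o(1).
$$
The right chain satisfies the same bound by symmetry. By (F3), the fully observed submatrix $\{1,c\}\times\{c,n\}$ gains at most $2^{2-\beta}a$.

Therefore the supremum $V_{\rm sym}$ over points with $\boldsymbol u=\boldsymbol v$ is at most $\max\{2,2^{2-\beta}a\}+o(1)$. Fix $r$ so large that $V_{\rm sym}<V$.

**Step 2: exactly two maximizers.** By (F2), both suprema are continuous in the data. The strict inequality thus holds on a nonempty open set of positive mirror-symmetric data. On this set $V$ is convex, being a supremum of affine functions. It is also semialgebraic, hence differentiable on a dense open subset. Choose rational data in that subset.

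Maximizers exist by Proposition 1, and each gives a subgradient of $V$. All maximizers therefore have the same values
$$
(p_iq_j)^\theta+(p_{\bar j}q_{\bar i})^\theta\qquad(i\le j).
$$
For $i\le c\le j$, these values determine the quadratic form
$$
\Bigl(\sum_{i\le c}p_i^\theta x_i\Bigr)\Bigl(\sum_{i\le c}q_{\bar i}^\theta x_i\Bigr).
$$
Its linear factors are unique up to order and scaling. After a possible flip and a rescaling, any two maximizers thus agree in $p_1,\dots,p_c$ and $q_c,\dots,q_n$. Every other row observes only these columns, and every other column observes only these rows. Equation (2) therefore determines the remaining coordinates. Since no maximizer has $\boldsymbol u=\boldsymbol v$, there are exactly two.

**Step 3: stability.** Use the gaps and the number $U$ from A.1. Up to rescaling, the points whose largest gap equals $U+1$ form a compact set. This set contains no maximizer, because the mask is connected and shrinking that gap strictly improves the gain. The gain on this set is thus bounded away from $V$. Any point with a larger gap can be moved into this set without decreasing its gain.

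All sufficiently good points therefore lie in a compact semialgebraic set. The Łojasiewicz inequality (Bochnak et al., 1998, Section 2.6) states that continuous semialgebraic functions $f,g$ on such a set, with $f^{-1}(0)\subseteq g^{-1}(0)$, satisfy $|g|\le C|f|^\gamma$ for some $C,\gamma>0$. Apply it with $f=V-F$ and with $g$ the distance to the two maximizers. ∎

### A.7 Proof of Proposition 6

Take a MAX-CUT instance with vertex set $\{1,\dots,k\}$ and edge set $E$. By adding isolated vertices, we may assume that $k$ is large. Put $\rho=2^{-k}$. A quantity is *negligible* if it is $O(2^{-ck})$ for some $c>0$ depending only on $\beta$. We write $x\approx y$ if $x/y-1$ is negligible.

**Step 1: a chain of switches.** Divide a staircase into consecutive diagonal blocks $0,1,\dots,2k$. Each even block is a single entry with datum $1$. Block $2a-1$ is a copy of the switch and represents vertex $a$. For each odd $b$, put the datum $\rho^{1-2\theta}$ in the row of block $b-1$ and the column of block $b+1$. All other data are zero. Denote the resulting gain by $F^0$ and its supremum by $V^0$.

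Let $P_b,Q_b,m_b$ be the totals of block $b$. Let $F_b$ be its internal gain, with maximum $V_b$. For an even block the maximizer is $m_b=1$, and it has the stability property of Proposition 5. Put $x_b=P_{b-1}Q_b/\rho$. For $b<b'$,
$$
P_bQ_{b'}=\rho^{\,b'-b}\,\frac{x_{b+1}\cdots x_{b'}}{m_{b+1}\cdots m_{b'-1}}.\tag{8}
$$
Consequently,
$$
F^0=\sum_bF_b+\rho\sum_{b\text{ odd}}\psi_{m_b}(x_b,x_{b+1})-(\beta-1)\sum_{b'\ge b+2}P_bQ_{b'},\tag{9}
$$
where $\psi_m(x,y)=\beta(xy/m)^\theta-(\beta-1)(x+y)$. In particular, **flipping any switch leaves $F^0$ exactly unchanged.**

Since $2\theta<1$, the function $\psi_1$ is concave. It has a unique maximum $2-\beta$ at $(1,1)$, with negative definite Hessian. For $\lambda=\lambda(m)=m^{-\theta/(1-2\theta)}$, we have $\psi_m(\lambda x,\lambda y)=\lambda\psi_1(x,y)$. Let $x_*=\lambda(m_*)$. Putting every block at a maximizer and rescaling the blocks so that all $x_b=x_*$ gives
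$$
V^0\ge\sum_bV_b+k\rho(2-\beta)x_*-O(k\rho^2).\tag{10}
$$

**Step 2: nearly optimal points.** Call a point *regular* if $F^0\ge V^0-\rho^2$. Flips preserve regularity.

A regular point has mass $O(k)$ by (F2), so the data $\rho^{1-2\theta}$ contribute a negligible gain. By (10), every $V_b-F_b$ is negligible. Stability gives $m_b\approx1$ for even $b$. It also assigns a state $s_a\in\{\pm1\}$ to switch $a$, whose coordinates are at negligible distance from $(m_*,\boldsymbol u^{s_a},\boldsymbol u^{-s_a})$.

Comparing (9) with (10) gives
$$
\sum_{b\text{ odd}}\psi_{m_b}(x_b,x_{b+1})\ge k(2-\beta)x_*-O(k\rho).
$$
Each summand is at most $(2-\beta)\lambda(m_b)\approx(2-\beta)x_*$. Each is therefore within a negligible amount of its maximum, and all $x_b\approx x_*$. By (8), for vertices $a<a'$,
$$
P_{2a-1}Q_{2a'-1}\approx L_{a'-a},\qquad\text{where }L_j=(\rho x_*)^{2j}m_*^{1-j}.\tag{11}
$$

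**Step 3: the edges.** The vectors $\boldsymbol u^\pm$ are distinct positive probability vectors. Hence, as functions of $s\in\{\pm1\}$, one coordinate $(u_i^s)^\theta$ is a positive multiple of $\alpha_1+s$, and another is a positive multiple of $\alpha_2-s$, with $\alpha_1,\alpha_2>0$. The sum of these two affine functions is a positive constant. For $\alpha=\max\{\alpha_1,\alpha_2\}$, there are therefore non-negative vectors $\boldsymbol f^+,\boldsymbol f^-$ with
$$
\sum_if_i^\pm(u_i^s)^\theta=\alpha\pm s.
$$
All these constants can be taken to be fixed real algebraic numbers, so they are efficiently approximable.

Put $\delta=2^{-k^3}$. For each edge $\{a,a'\}$ with $a<a'$, give row $i$ of switch $a$ and column $j$ of switch $a'$ the datum
$$
\delta L_{a'-a}^{-\theta}\bigl(f_i^+f_{\bar j}^++f_i^-f_{\bar j}^-\bigr).
$$
Write the new gain as $F=F^0+F^1$. The new data are at most $\delta\,2^{O(k^2)}$, so $0\le F^1\le\rho^3$ at points of mass $O(k)$. By (F2), every point within $\delta$ of the supremum of $F$ is therefore regular.

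At a regular point, (11) shows that an edge contributes $\beta\delta$ times
$$
(\alpha+s_a)(\alpha-s_{a'})+(\alpha-s_a)(\alpha+s_{a'})=2\alpha^2-2s_as_{a'},
$$
up to a negligible relative error. Summing over the edges,
$$
F^1=\beta\delta\bigl[\,2(\alpha^2-1)|E|+4\operatorname{cut}(\boldsymbol s)+o(1)\bigr].
$$

Take a point within $\delta$ of the supremum. If its states did not form a maximum cut, we could flip switches to obtain one. This would preserve $F^0$ and increase $F^1$ by at least $(4\beta-o(1))\delta>\delta$, a contradiction. Reading the states from a solution thus solves MAX-CUT. ∎

### A.8 Proof of Proposition 7

Take a graph with $k$ vertices, at least one edge, adjacency matrix $\mathbf A$, and clique number $\omega$. Let $\mathbf E_{ab}$ denote the $k\times k$ matrix units.

**The masks.** We construct a binary matrix $\mathbf M$ consisting of $s\times s$ blocks of size $k\times k$, with $s\le k^2$, whose blocks sum to $c\mathbf 1+\mathbf A$ for a known integer $c$. There are three constructions.

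1. Take the block diagonal matrix with one block $\mathbf E_{ab}$ for each ordered adjacent pair. Here $c=0$.
2. In that matrix, fill all blocks below the diagonal with ones. Here $c=\binom s2$.
3. Take the complement of the block diagonal matrix with one block $\mathbf E_{ab}$ for each ordered non-adjacent pair, including $a=b$. Here $c=s^2-1$.

Let $\mathbf\Phi$ be $\mathbf 1-\mathbf M$ with $k$ complete rows and $k$ complete columns placed first. In the first case, each row and column has at most one missing entry. In the second, the mask is monotone. In the third, $\mathbf 1-\mathbf M$ is a permuted submatrix of an identity matrix. The masks thus belong to the three stated classes, respectively.

**The data.** For a small $\sigma>0$, let $\mathbf R$ be the vertical stack of $\mathbf I_k$ and $s$ copies of $\sigma\mathbf I_k$. Put $\mathbf X=\mathbf R\mathbf R^{\mathrm T}$. Then $\mathbf X=\lambda\mathbf\Pi$, where $\lambda=1+s\sigma^2$ and $\mathbf\Pi$ is an orthogonal projection of rank $k$.

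The observed squared error is $C=C_{\rm all}-C_{\rm miss}$, where the two terms sum $(\mathbf X_{ij}-w_ih_j)^2$ over all entries and over the missing entries. We show that
$$
\inf C=(k-1)\lambda^2-\sigma^4\bigl[c(k-1)+1-1/\omega\bigr]+O(\sigma^5).\tag{12}
$$
In this proof, norms are Euclidean and implied constants are polynomial in $k$.

For a unit vector $\boldsymbol y$ and $\boldsymbol w=\boldsymbol h=\mathbf R\boldsymbol y$, we have $C_{\rm all}=(k-1)\lambda^2$ and
$$
C_{\rm miss}=\sigma^4\Bigl[c(k-1)+\sum_{a,b}\mathbf A_{ab}y_a^2y_b^2\Bigr].\tag{13}
$$
By Motzkin and Straus (1965), the maximum of the last sum is $1-1/\omega$. This gives the upper bound in (12).

For the lower bound, suppose that $C\le(k-1)\lambda^2$. Let $\boldsymbol w_0,\boldsymbol h_0$ be the first $k$ coordinates of the factors. The top left block has squared error at least
$$
k-1+(\|\boldsymbol w_0\|\|\boldsymbol h_0\|-1)^2.
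$$
We may thus rescale so that $\|\boldsymbol w_0\|=\|\boldsymbol h_0\|=1+O(\sigma)$, and all other observed entries have total squared error $O(\sigma^2)$. The data in the complete border blocks are $O(\sigma)$, so the remaining factor coordinates are $O(\sigma)$. Hence $C_{\rm miss}=O(\sigma^4)$ and $C_{\rm all}\le(k-1)\lambda^2+O(\sigma^4)$.

Rescale again so that $\|\boldsymbol w\|^2=\|\boldsymbol h\|^2=\tau$. Expanding the square gives
$$
C_{\rm all}-(k-1)\lambda^2=(\tau-\lambda)^2+\lambda\bigl(\|\boldsymbol w-\mathbf\Pi\boldsymbol w\|^2+\|\boldsymbol h-\mathbf\Pi\boldsymbol h\|^2+\|\mathbf\Pi\boldsymbol w-\mathbf\Pi\boldsymbol h\|^2\bigr).
$$
Therefore $C_{\rm all}\ge(k-1)\lambda^2$, and both factors are within $O(\sigma^2)$ of $\mathbf R\boldsymbol y$ for one unit vector $\boldsymbol y$. Replacing them by $\mathbf R\boldsymbol y$ changes each fitted value at a missing entry by $O(\sigma^3)$. The residuals there are $O(\sigma^2)$, so $C_{\rm miss}$ differs from (13) by $O(\sigma^5)$. This proves (12).

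For sufficiently small inverse polynomials $\sigma$ and $\varepsilon$, equation (12) determines $\omega$. ∎

### A.9 Proof of Theorem 1

**Case 1.** For $0<\beta<1$, up to a constant,
$$
d_\beta(x,e^y)=\frac{e^{\beta y}}{\beta}+\frac{xe^{(\beta-1)y}}{1-\beta}.
$$
This is convex in $y$, as are the limiting divergences at $\beta=0,1$. The cost is thus convex in $\boldsymbol z$. On the box of Proposition 1, its values and gradients are bounded by $2^{\mathrm{poly}}$ and are efficiently approximable. The ellipsoid method applies (Grötschel et al., 1988).

**Case 2.** Consider a good guess in Algorithm 1. The cost is an entire function of $\boldsymbol z$. By Propositions 1 and 3, $g$ is holomorphic and bounded by $2^{\mathrm{poly}}$ on the polydisc of radius $9\eta$. Its minimum on $K$ is the global minimum of (1).

By Cauchy's estimates, truncating the Taylor series at degree $D$ in each variable has error at most $2^{\mathrm{poly}}3^{-D}$ on $K$. Interpolation on the tensor Chebyshev grid has operator norm $O(\log D)^d$. Since $d$ is constant, we can take $D=\mathrm{poly}$ and compute in polynomial time a rational polynomial within $\varepsilon/10$ of $g$ on $K$.

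Systems of polynomial inequalities in a fixed number of variables can be decided in time polynomial in their degrees and bit length (Renegar, 1992). Bisection on the value and on the coordinates therefore finds a point that minimizes this polynomial on $K$ to within $\varepsilon/10$. After rounding, the corresponding factorization has cost within $\varepsilon/2$ of the minimum.

There are polynomially many guesses, and every recorded factorization is feasible. Comparing their costs to accuracy $\varepsilon/4$ gives the required output.

**Case 3.** Write $\mathbf\Phi_{ij}=\sum_{a=1}^tu_{ai}v_{aj}$, with $t$ bounded and with rational coefficients of polynomial size. Introduce variables satisfying
$$
x_a=\sum_iu_{ai}w_i^2,\qquad y_a=\sum_jv_{aj}h_j^2.
$$
Up to a constant, twice the cost is the quadratic function
$$
\sum_ax_ay_a-2\sum_{i,j}\mathbf\Phi_{ij}\mathbf X_{ij}w_ih_j.
$$
Proposition 1 allows us to add a ball constraint of radius $2^{\mathrm{poly}}$.

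A feasible quadratic program with a fixed number of quadratic constraints, one of them strictly convex, can be solved to error $\varepsilon'$ in the objective and the constraints, in time polynomial in its size and $\log(1/\varepsilon')$. This is Theorem 1.3 of Bienstock (2016), which builds on Barvinok (1993) and Grigoriev and Pasechnik (2005). Take $\varepsilon'=2^{-\mathrm{poly}}$. Replacing the factor entries by their absolute values does not increase the cost, and a small perturbation makes them positive.

**Hardness.** Suppose that $1<\beta<2$ and that the triangular rank is unbounded on $\mathcal C$. In Definition 2, color each pair $a<b$ by $\mathbf\Phi_{i_bj_a}$. Ramsey's theorem gives arbitrarily large submatrices equal, after permutation, to $\mathbf I_n$ or $\mathbf\Delta_n$. By the closure properties, $\mathcal C$ contains all arrowhead masks or all $\mathbf\Delta_n$. Proposition 4 or Proposition 6 applies.

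Suppose that $\beta=2$ and that the rank is unbounded. Then the number of distinct rows is unbounded. For every $n$, a binary matrix with sufficiently many distinct rows contains, after permutation, one of $\mathbf I_n$, $\mathbf 1-\mathbf I_n$, and $\mathbf\Delta_n$ (Balogh and Bollobás, 2005). Hence $\mathcal C$ contains one of the three classes of Proposition 7. ∎
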